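\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\OPTs}{\mathrm{OPT}_{\mathrm s}}
\newcommand{\OPTd}{\mathrm{OPT}_{\mathrm d}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\tP}{\widetilde P}
\newcommand{\tE}{\widetilde{\E}}
\newcommand{\td}{\widetilde d}
\newcommand{\hV}{\widehat V}
\newcommand{\hv}{\widehat v}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\hel}{\mathsf{H}^2}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
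\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newfloat{protocol}{tbp}{lop}
\floatname{protocol}{Protocol}
\allowdisplaybreaks

\title{Reinforcement Learning and Stochastic Probing\\ With Best-Action Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{best-action query} tells a learner, before it acts, which decision is best in the current round. \citet{BCMS26} proved that under bandit feedback $k$ queries lower the regret from $\sqrt T$ to $T/k$ if the rewards of the arms are independent, and need not lower it if they are correlated. In richer problems, such as reinforcement learning, different decisions share randomness and their rewards can be almost perfectly correlated. We show that the $T/k$ rate holds nonetheless. For \emph{every} problem in which a policy adaptively inspects independent random variables and is paid a bounded function of what it saw, we obtain regret $\tO(\min\{\sqrt{DT},DT/k\})$, where $D$ is the number of unknown probabilities. One noisy bit per query is enough: an oracle that only picks the better of two policies, with probability $(1+\gamma)/2$, gives the same bound with $\gamma k$ in place of $k$. For episodic Markov decision processes with $S$ states, $A$ actions and noise correlation at most $\rho$, value iteration with a count-based bonus attains $\tO(\min\{\sqrt{SAT},SAT/((1-\rho)k)\}+S^2A)$, with logarithmic dependence on the horizon. The two known bandit rates are the endpoints $\rho=0$ and $\rho=1$ of this formula. For budgets up to a constant fraction of $T$, we prove lower bounds that match these results up to logarithmic factors and the additive term.
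\end{abstract}

\tableofcontents

\section{Introduction}

Episodic \emph{reinforcement learning} (RL) and \emph{stochastic probing} model repeated decisions in which each decision is itself a sequential plan \citep{AOM17,AGN24}. In each of $T$ rounds the learner commits to a policy. The policy uncovers part of a random environment, such as a trajectory or the contents of the boxes it opens, and the learner sees only that part. Performance is measured by the \emph{regret} against the best fixed policy, whose optimal order is $\sqrt T$.

Sometimes a learner can buy a little foresight. A dispatcher who routes a vehicle every day may afford, on a few days, an accurate forecast of the whole road network, or at least an opinion on which of two routes will be faster. \citet{RCC24} formalized the first option as a budget of $k$ \emph{best-action queries}, and \citet{DGLR26} formalized the second as a budget of noisy \emph{comparisons}. Under full feedback, both reduce the regret to order $\min\{\sqrt T,T/k\}$.

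\citet{BCMS26} found that partial feedback changes the picture. In a multi-armed bandit the $T/k$ rate survives when the arms are independent, whereas correlated arms force regret $\Omega(\sqrt{T-k})$. Their upper bound rests on a dichotomy: either the arms have small variance and are easy to learn, or they have large variance and a query earns a lot. This dichotomy fails as soon as decisions have structure. Two routes that share a congested bridge both have large variance, yet knowing which is faster may be worth almost nothing. Seen as arms, policies are exponentially many and strongly correlated, so they appear to fall on the negative side. This leads to the question we study:
\begin{center}
\emph{Is the benefit of queries under partial feedback special to independent arms,\\ or does it extend to problems whose decisions share randomness?}
\end{center}

We show that it extends to all \emph{probing problems}. In such a problem the environment consists of independent variables, and a policy is any decision tree over them with any rewards in $[0,1]$. The class contains tabular RL, combinatorial semi-bandits with nonlinear rewards, Pandora's box and stochastic knapsack. With $D$ unknown probabilities and $k$ comparisons, each correct with probability $(1+\gamma)/2$, we obtain regret $\tO(\min\{\sqrt{DT},DT/(\gamma k)\})$. The bound does not depend on the number of policies. An analogous bound holds for general model classes.

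The proof replaces the variance of one policy by the mean squared \emph{difference} between the rewards of two policies run on the same realization. A query earns an amount proportional to this quantity or larger. The difficulty is to show that the same quantity controls the estimation error, although the learner never sees two policies on the same realization. We encode the uncertainty about a policy as its probability of aborting in a surrogate environment. The uncertainty about the joint behavior of two policies is then controlled by a union bound.

For Markov decision processes (MDPs) we sharpen the leading term from the number of parameters to $SA$. With best-action queries the algorithm runs in polynomial time, allows arbitrary bounded rewards, and tolerates correlated noise. If the correlation is at most $\rho$, the effective budget is $(1-\rho)k$. This interpolates between the two theorems of \citet{BCMS26}.

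Finally, we prove matching lower bounds, and we show that independence alone is not enough: the $\sqrt T$ rate returns if the learner sees only its total reward, or if a single variable is hidden from the oracle. Table~\ref{tab:results} collects the rates. Our algorithms know $\gamma$ and $\rho$, only the one just mentioned is claimed to be efficient, and we do not determine whether the additive terms for MDPs are necessary.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lllc}
\toprule
\textbf{Setting} & \textbf{Oracle} & \textbf{Upper bound} & \textbf{Lower bound}\\
\midrule
$n$ independent arms (known) & best action & $\min\{\sqrt{nT},\frac{nT}{k}\}$ & matching\\
Two correlated arms (known) & best action & $\sqrt{T}$ & matching\\
\midrule
Any probing problem & either & $\min\{\sqrt{DT},\frac{DT}{\gamma k}\}$ & matching\\
Model class $\cM$ of complexity $d$ & either & $\min\{\sqrt{dT\log|\cM|},\frac{dT\log|\cM|}{\gamma k}\}$ & ---\\
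MDP, correlation $\rho$ & best action & $\min\{\sqrt{SAT},\frac{SAT}{(1-\rho)k}\}+S^2A$ & matches first term\\
Independent MDP, $m$ outcomes & comparison & $\min\{\sqrt{SAT},\frac{SAT}{\gamma k}\}+mSA$ & matches first term\\
\bottomrule
\end{tabular}
\caption{Regret under partial feedback, up to logarithmic factors, when $k$ is at most a small constant fraction of $T$. The first two rows are due to \citet{BCMS26}. For best-action queries, $\gamma=1$.}
\label{tab:results}
\end{table}

\subsection{Related Works}

\paragraph{Queries and probes in online learning}
\citet{RCC24} and \citet{DGLR26} treat adversarial losses with full feedback. From them we take the idea of querying at uniformly random times so that the gain cancels a second-order term of the regret. \citet{BGIKM23} obtain logarithmic regret for independent arms when two arms can be probed in every round. \citet{Guan26} improves this to the optimal constant regret and studies dependent arms under several kinds of feedback. The closest work is that of \citet{BCMS26}, which combines a sublinear budget with bandit feedback. Their use of the gap between dynamic and static optima, and their rare-loss lower-bound instances, are our starting points. The partial-feedback results in these papers concern unstructured arms and scale with their number.

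\paragraph{Reinforcement learning}
Without queries, \citet{ZJD21} obtain regret $\tO(\sqrt{SAT}+S^2A)$ when the total reward of an episode is at most one, and our MDP bound has the same additive term. Variance-dependent bounds \citep{ZB19} charge for the noise that two policies share, which a query cannot repay. \citet{NWRJ24} estimate differences between policies for best-policy identification. \citet{Mer24} studies regret with one-step lookahead at every step, against a benchmark that also has lookahead, and \citet{MBP24} quantify the value of reward lookahead. We know of no earlier worst-case rate below $\sqrt T$ for RL with a sublinear budget of such queries.

\paragraph{Probing problems and model-based estimation}
Regret of order $\sqrt T$ for monotone probing problems is studied by \citet{AGN24}, \citet{HG26} and \citet{ZN26}; our contribution is the regime below $\sqrt T$. Our estimator is a form of absolute discounting \citep{NEK94}. Rewarding the missing probability mass goes back to \citet{BT02} and \citet{SL08}, bonuses of order $1/N$ to \citet{KN09}, and sub-stochastic transition estimates appear in \citet{JLR23}. Pairing a leader with a challenger is standard in best-arm identification \citep{KTAS12}. For general model classes we use likelihood confidence sets \citep{LCSJ22} and a variant of the sequential extrapolation coefficient \citep{XFBJK23}. Our Hellinger inequality for pairs of policies is related to the chain-rule inequalities of \citet{Jay09} and \citet{FKQR21}.

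\section{Probing Problems With Best-Action Queries}\label{sec:model}

A \emph{world} $\omega$ is a finite array of independent random variables. Each variable has a known type $i\in[n]:=\{1,\dots,n\}$. The variables of type $i$ take values in a known set $\Omega_i$ of size $m_i$ and have an unknown law $P_i$. We put $D:=\sum_i m_i$.

A \emph{decision tree} inspects distinct variables one at a time. From the values seen so far it chooses the next variable or stops. The list of inspected variables and their values is its \emph{transcript}. A \emph{policy} $\pi$ is a decision tree with a known reward in $[0,1]$ at each leaf, and $X_\pi=X_\pi(\omega)$ is the reward it obtains. A \emph{probing problem} is a finite set $\Pi$ of policies, each inspecting at most $H\ge1$ variables. We assume nothing else about $\Pi$ or the rewards.

In a multi-armed bandit every policy inspects one variable, and in a combinatorial semi-bandit it inspects a fixed set. In an MDP there is a variable for each step, state and action, holding the reward and the next state. Its type is the state--action pair.

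The learner may consult an oracle in at most $k$ of the $T$ rounds, as described in Protocol~\ref{prot}. We consider two oracles.
\begin{itemize}[leftmargin=*]
\item The \emph{best-action oracle} returns a policy in $\arg\max_{\pi\in\Pi}X_\pi(\omega_t)$.
\item The \emph{$\gamma$-comparison oracle}, with $\gamma\in(0,1]$, receives two policies and returns one of them. If their rewards on $\omega_t$ differ, it returns the better one with probability at least $(1+\gamma)/2$, conditionally on $\omega_t$ and the past.
\end{itemize}
Our upper bounds hold for every tie-breaking rule. In the lower bounds, the best-action oracle breaks ties toward the smallest index.

\begin{protocol}[!htp]
\caption{Interaction in a Probing Problem}\label{prot}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State A fresh world $\omega_t$ is drawn
\State The learner picks $\pi_t\in\Pi$ or, if budget remains, issues a query and takes the answer as $\pi_t$
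\State The learner earns $X_{\pi_t}(\omega_t)$ and sees the transcript of $\pi_t$ on $\omega_t$
\EndFor
\end{algorithmic}
\end{protocol}

Let $V(\pi):=\E[X_\pi]$, let $\pi^\star$ maximize $V$, and let $\Delta(\pi):=V(\pi^\star)-V(\pi)$. The static optimum, the dynamic optimum and their gap are
\[
\OPTs:=V(\pi^\star),\qquad \OPTd:=\E\Big[\max_{\pi\in\Pi}X_\pi\Big],\qquad \Gamma:=\OPTd-\OPTs .
\]
The regret of an algorithm $\mathfrak A$ is
\[
R_{T,k}(\mathfrak A):=T\,\OPTs-\E\Big[\sum_{t=1}^T X_{\pi_t}(\omega_t)\Big].
\]
The notations $\cO$ and $\Omega$ hide absolute constants, and $\tO$ also hides logarithmic factors.

\section{When Best-Action Queries Do Not Help: Hidden Variables}\label{sec:neg}

The model has three features: the variables are independent, the learner sees the variables that determine its reward, and the oracle sees the whole world. The correlated lower bound of \citet{BCMS26} shows that the first cannot be dropped. We now show the same for the other two.

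Let $Z$ be a fair bit and let $Y\in\{0,1,*\}$ be independent of it. Policy $1$ earns $Z$. Policy $2$ earns $Z$ if $Y=*$, and earns $Y$ otherwise. For $\delta$ of order $1/\sqrt T$, consider
\[
\nu_1:\ \Prob(Y=1)=2\delta,\ \ \Prob(Y=0)=0,\qquad\qquad
\nu_2:\ \Prob(Y=1)=2\delta,\ \ \Prob(Y=0)=4\delta .
\]
Policy $2$ is better by $\delta$ under $\nu_1$ and worse by $\delta$ under $\nu_2$. The oracle prefers it only when $(Z,Y)=(0,1)$, which has probability $\delta$ in both instances. If the learner sees only its reward, a query therefore earns little and reveals nothing, and the shared bit $Z$ masks the difference in all other rounds. A similar construction works when one variable is hidden from the oracle.

\begin{theorem}\label{thm:neg}
Let $k\le T/10$, and modify the model in either of the following ways:
\begin{enumerate}[(a)]
\item the learner sees the oracle's answers and its own rewards, but not the transcripts;
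\item one variable is hidden from the oracle, which knows all the laws and returns a policy of largest expected reward given the other variables.
\end{enumerate}
Then every algorithm has regret at least $\sqrt T/256$ on some problem with two policies and two independent variables.
\end{theorem}

The example also shows why variance is the wrong quantity in our unmodified model. Both rewards have variance close to $1/4$ and their correlation is close to one, while $\Gamma\le\delta$.

\section{Best-Action Queries in General Probing Problems}\label{sec:pos}

We now prove that the three features together give the $T/k$ rate. The section proceeds as follows.
\begin{itemize}[leftmargin=*]
\item Section~\ref{sec:gain} shows that one quantity governs both the gain of a query and the estimation error.
\item Section~\ref{sec:alg} describes the estimator and the algorithm.
\item Section~\ref{sec:final} gives the regret bounds for probing problems and for model classes.
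\item Section~\ref{sec:mdp} gives the sharper bound for MDPs, including correlated noise.
\item Section~\ref{sec:lower} gives the lower bounds.
\end{itemize}

\subsection{The Gain of a Query and Its Relation to Estimation Error}\label{sec:gain}

For two policies run on the \emph{same} world, define
\[
v(\pi,\pi'):=\E\big[(X_\pi-X_{\pi'})^2\big]\le\E|X_\pi-X_{\pi'}| .
\]
A comparison between $\pi$ and $\pi'$ has expected reward at least
\begin{equation}\label{eq:gain}
\frac{V(\pi)+V(\pi')}2+\frac\gamma2\,\E|X_\pi-X_{\pi'}|\ \ge\ \frac{V(\pi)+V(\pi')}2+\frac\gamma2\,v(\pi,\pi').
\end{equation}
A best-action query has expected regret $-\Gamma$, and for every $\pi$,
\begin{equation}\label{eq:gap}
v(\pi,\pi^\star)\le\E|X_\pi-X_{\pi^\star}|=2\,\E(X_\pi-X_{\pi^\star})_++\Delta(\pi)\le2\Gamma+\Delta(\pi).
\end{equation}
We therefore want to estimate $V(\pi)-V(\pi')$ with an error that scales with $\sqrt{v(\pi,\pi')}$.

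For each type, let $\tP_i$ be a sub-probability vector on $\Omega_i$ with missing mass $\kappa_i:=1-\sum_x\tP_i(x)$. In the \emph{surrogate world}, each variable of type $i$ independently equals $x$ with probability $\tP_i(x)$, and equals a new symbol $\bot$ with probability $\kappa_i$. A tree $\tau$ \emph{aborts} when it reads $\bot$, and $w(\tau)$ is the probability that it does. For a function $f$ of the transcript of $\tau$, let $\tE_\tau[f]$ be its surrogate expectation, with aborted runs counted as zero.

Let $\pi\vee\pi'$ be the tree that runs $\pi$ and then $\pi'$, reusing values it has already read. It aborts exactly when $\pi$ or $\pi'$ does, so
\begin{equation}\label{eq:union}
w(\pi\vee\pi')\le w(\pi)+w(\pi').
\end{equation}
Our estimates are
\begin{equation}\label{eq:est}
\hV(\pi):=\tE_\pi[X_\pi],\qquad \hv(\pi,\pi'):=\tE_{\pi\vee\pi'}\big[(X_\pi-X_{\pi'})^2\big].
\end{equation}
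When a pair $(\pi,\pi')$ is fixed we drop the arguments, mark the quantities of $\pi'$ with a prime, and write
\[
W:=w+w',\qquad \mathrm{err}:=\big|(\hV-\hV')-(V-V')\big| .
\]
We call $\tP$ \emph{conservative} if each $\tP_i$ vanishes outside the support of $P_i$ and satisfies $\sum_x\tP_i(x)^2/P_i(x)\le1$, the sum being over that support. For such estimates the abort probability bounds the statistical error.

\begin{lemma}\label{lem:key}
Let $\tP$ be conservative. For every tree $\tau$ and every function $f$ of its transcript,
\begin{equation}\label{eq:key}
\big|\tE_\tau[f]-\E[f]\big|\le\sqrt{2\,w(\tau)\,\E[f^2]} .
\end{equation}
Consequently, every pair of policies satisfies $\mathrm{err}\le\sqrt{2Wv}+W$ and $|\hv-v|\le v/2+W$.
\end{lemma}
\begin{proof}
Run $\tau$ in the true world. If the $j$-th inspection has type $i$ and value $x$, set $\ell_j:=\tP_i(x)/P_i(x)$, and set $\ell_j:=1$ after the tree stops. Let $\Lambda:=\prod_j\ell_j$. The probability of a leaf is a product along its path in both worlds, so $\tE_\tau[f]=\E[\Lambda f]$. In particular $\E[\Lambda]=1-w(\tau)$. Each $\ell_j^2$ has conditional mean at most one, so $\E[\Lambda^2]\le1$. Hence
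\begin{equation}\label{eq:chi}
\E[(\Lambda-1)^2]\le 1-2(1-w(\tau))+1=2w(\tau),
\end{equation}
and \eqref{eq:key} follows from Cauchy--Schwarz.

Now take $\tau=\pi\vee\pi'$ and $f=X_\pi-X_{\pi'}$. The numbers $\hV-\hV'$ and $\tE_\tau[f]$ differ only through surrogate worlds in which exactly one policy aborts, hence by at most $W$. Together with \eqref{eq:union} and \eqref{eq:key}, this bounds $\mathrm{err}$. Applying \eqref{eq:key} to $f^2$ and using $f^4\le f^2$ gives $|\hv-v|\le\sqrt{2Wv}\le v/2+W$.
\end{proof}

The learner cannot in general play the tree $\pi\vee\pi'$. Lemma~\ref{lem:key} shows that it does not need to, since knowing each policy well is enough to know their joint behavior.

\subsection{A Leader--Challenger Regret Minimizer}\label{sec:alg}

We learn only from rounds without a query, which we call \emph{ordinary} and index by $j$. Suppose that type $i$ was observed $N_i$ times in earlier ordinary rounds, $N_i(x)$ of them with value $x$. Set
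\begin{equation}\label{eq:discount}
\tP_i(x):=\frac{(N_i(x)-L)_+}{N_i+K_i},\qquad L:=\ln(4DT^2H^2),
\end{equation}
where $K_i\ge4m_iL$ is a parameter. Let $w_j$ be the resulting abort probability at the start of ordinary round $j$, and let $\bar\pi_j$ be the policy played in that round.

\begin{lemma}\label{lem:discount}
However the policies $\bar\pi_j$ are chosen, there are events $\cG_j$, determined before ordinary round $j$, such that $\Prob(\cG_j)\ge1-1/(2T)$, the estimate \eqref{eq:discount} is conservative on $\cG_j$, and
\[
\E\Big[\sum_j\mathbb I\{\cG_j\}\,w_j(\bar\pi_j)\Big]\le96L\sum_iK_i .
\]
\end{lemma}

We will use three estimators, so we isolate what the algorithm needs from them.

\begin{definition}
An estimator maps the data of earlier ordinary rounds to functions $\hV$, $\hv$ and $w$, with $\hv$ symmetric and $w\ge0$. It is \emph{$(\varepsilon,B,\cW)$-reliable} if, however the policies are chosen, there are events $\cG_j$ determined before ordinary round $j$ such that $\Prob(\cG_j)\ge1-1/T$, $\E[\sum_j\mathbb I\{\cG_j\}w_j(\bar\pi_j)]\le\cW$, and on $\cG_j$ every pair of policies satisfies
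\begin{align}
\mathrm{err}&\le\varepsilon v+\tfrac18(\Delta+\Delta')+BW,\tag{A1}\label{A1}\\
|\hv-v|&\le v/2+W.\tag{A2}\label{A2}
\end{align}
It is \emph{weakly reliable} if the same holds without \eqref{A2}.
\end{definition}

Algorithm~\ref{alg} picks a leader using a bonus proportional to the abort probability. This bonus decays like $1/N_i$, so it is too small to make the leader's value optimistic. The queries will pay for the remaining error $\varepsilon v$. With a comparison oracle, the algorithm also picks a challenger that is promising and disagrees with the leader, so that comparing the two is profitable.

\begin{algorithm}[!htp]
\caption{Leader--Challenger with Queries}\label{alg}
\begin{algorithmic}[1]
\Require Budget $k\le\lceil T/2\rceil$, an estimator, parameters $\varepsilon$ and $B$
\State Draw a uniformly random set $\mathcal Q\subseteq[T]$ of size $k$
\For{$t=1,\dots,T$}
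\State Let $U:=\hV+(B+2)w$ and pick a leader $\pi\in\arg\max U$
\State Comparison version: pick a challenger $\pi'\in\arg\max\,\{U(\cdot)+2\varepsilon\,\hv(\pi,\cdot)\}$
\State Best-action version: set $\pi':=\pi$
\If{$t\in\mathcal Q$}
\State Query the oracle (on $\pi,\pi'$ in the comparison version), play its answer and discard the data
\Else
\State Play $\pi$ or $\pi'$ with equal probability and update the estimator
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:reduction}
Let $0<\varepsilon\le1/32$ and $B\ge0$.
\begin{enumerate}[(a)]
\item With a weakly $(\varepsilon,B,\cW)$-reliable estimator and $k\ge0$, the best-action version of Algorithm~\ref{alg} has regret at most $(4\varepsilon T-k)\Gamma+4(B+2)\cW+1$.
\item With an $(\varepsilon,B,\cW)$-reliable estimator and $\varepsilon\le\gamma k/(32T)$, the comparison version has regret at most $24(B+2)\cW+3$.
\end{enumerate}
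\end{lemma}
\begin{proof}
Put $b:=(B+2)w$, and consider an ordinary round in which $\cG_j$ holds.

(a) Apply \eqref{A1} to the leader $\pi$ and to $\pi^\star$. By \eqref{eq:gap} and the choice of the leader,
\[
\Delta(\pi)\le U(\pi^\star)-U(\pi)+\varepsilon v(\pi,\pi^\star)+\tfrac18\Delta(\pi)+2b(\pi)
\le2\varepsilon\Gamma+\big(\varepsilon+\tfrac18\big)\Delta(\pi)+2b(\pi).
\]
So $\Delta(\pi)\le4\varepsilon\Gamma+4b(\pi)$. We sum this over the ordinary rounds. Those in which $\cG_j$ fails contribute at most $1$ in expectation, and the queries contribute $-k\Gamma$.

(b) Put $c:=2\varepsilon\hv$. By \eqref{A2}, every pair satisfies $\varepsilon v\le c+2W$ and $c\le3\varepsilon v+2W$. The first inequality and \eqref{A1} give, for all $\pi_1,\pi_2$,
\begin{equation}\label{eq:pair}
V(\pi_2)-V(\pi_1)\le U(\pi_2)-U(\pi_1)+c(\pi_1,\pi_2)+2b(\pi_1)+\tfrac18\big(\Delta(\pi_1)+\Delta(\pi_2)\big).
\end{equation}
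Let $(\pi,\pi')$ be the leader and the challenger, and let $z:=U(\pi)-U(\pi')\ge0$. By the choice of the challenger, $U(\pi^\star)+c(\pi,\pi^\star)\le U(\pi')+c(\pi,\pi')$. Applying \eqref{eq:pair} to $(\pi,\pi^\star)$ and to $(\pi',\pi)$ therefore gives
\[
\tfrac78\Delta\le-z+c+2b,\qquad\qquad \tfrac78\Delta'-\tfrac98\Delta\le z+c+2b' .
\]
Three times the first inequality plus the second yields $\frac78(\Delta+\Delta')\le4c+6(b+b')\le12\varepsilon v+10(b+b')$. Thus
\begin{equation}\label{eq:perround}
\Delta+\Delta'\le14\varepsilon v+12(b+b').
\end{equation}

Let $M:=T-k$. The pairs used in the $M$ ordinary rounds form a sequence that is independent of $\mathcal Q$. These rounds split the queries into $M+1$ runs, each of expected length $k/(M+1)\in[k/T,1]$. The run just before ordinary round $j$ uses the same pair as that round, and the last run costs at most $1$ in expectation. By \eqref{eq:gain},
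\[
R_{T,k}\le1+\sum_{j=1}^M\E\Big[\Delta_j+\Delta'_j-\frac{\gamma k}{2T}\,v_j\Big].
\]
Since $14\varepsilon\le\gamma k/(2T)$, inequality \eqref{eq:perround} bounds the bracket by $12(b_j+b'_j)$ on $\cG_j$. This equals $24(B+2)$ times the conditional mean of $w_j(\bar\pi_j)$. The rounds in which $\cG_j$ fails contribute at most $2$.
\end{proof}

\subsection{The Final Regret Bounds}\label{sec:final}

In the theorems below, $\gamma:=1$ for the best-action oracle, and a fraction with zero denominator is $+\infty$.

\begin{theorem}\label{thm:main}
For every probing problem, either oracle, and every $0\le k\le T$, Algorithm~\ref{alg} can be tuned so that
\[
R_{T,k}\le\cO\Big(\min\Big\{L\sqrt{DT},\ \frac{L^2DT}{\gamma k}\Big\}\Big),\qquad L=\ln(4DT^2H^2).
\]
\end{theorem}
\begin{proof}
Use \eqref{eq:est} and \eqref{eq:discount} with $K_i=4m_iL$. For $\varepsilon\le1$ we have $\sqrt{2Wv}+W\le\varepsilon v+2W/\varepsilon$. By Lemmas~\ref{lem:key} and~\ref{lem:discount}, the estimator is $(\varepsilon,2/\varepsilon,384DL^2)$-reliable.

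For the second term, replace $k$ by $\min\{k,\lceil T/2\rceil\}$, which loses a factor of at most two. Take $\varepsilon=\gamma k/(32T)$. For either oracle, Lemma~\ref{lem:reduction} gives regret $\cO(DL^2/\varepsilon)$.

For the first term, run the best-action version with no queries and $\varepsilon=L\sqrt{D/T}$, and use $\Gamma\le1$ in Lemma~\ref{lem:reduction}(a). If this $\varepsilon$ exceeds $1/32$, the trivial bound $T$ suffices.
\end{proof}

For a fixed problem and fixed $\gamma$, a budget of $T^{2/3}$ noisy bits thus gives regret $\tO(T^{1/3})$, and a linear budget gives polylogarithmic regret. Lemma~\ref{lem:reduction}(a) also has a consequence without queries. If a bound $\bar\Gamma\ge\OPTd-\OPTs$ is known, then $\varepsilon=\min\{1/32,L\sqrt{D/(T\bar\Gamma)}\}$ gives regret $\cO(L\sqrt{DT\bar\Gamma}+L^2D)$. A problem in which foresight is worth little is easy to learn, however noisy its rewards are.

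When $D$ is very large, one usually assumes that the law $P$ of the world belongs to a known finite class $\cM$. We require the members of $\cM$ to be product laws. Let $P_\tau$ be the law of the transcript of $\tau$, and let $\hel_\tau(P,P'):=1-\sum_z\sqrt{P_\tau(z)P'_\tau(z)}$ be the squared Hellinger distance. We measure the cost of exploration by the eluder-type quantity
\[
d:=1+\max\ \sum_{t=1}^T\frac{\hel_{\pi_t}(P^0,P^t)}{1+\sum_{s<t}\hel_{\pi_s}(P^0,P^t)},
\]
where the maximum is over $P^0,\dots,P^T\in\cM$ and $\pi_1,\dots,\pi_T\in\Pi$.

\begin{theorem}\label{thm:class}
Let $\beta:=\ln(2T|\cM|)$. For either oracle, Algorithm~\ref{alg} with a maximum-likelihood estimator can be tuned so that
\[
R_{T,k}\le\cO\Big(\min\Big\{\sqrt{d\beta T},\ \frac{d\beta T}{\gamma k}\Big\}\Big).
\]
\end{theorem}

The proof observes that $\hel_\tau(P,P')$ is itself an abort probability, so \eqref{eq:union} applies to it.

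\subsection{Markov Decision Processes and Correlated Noise}\label{sec:mdp}

Consider an MDP with $S$ states, at most $A$ actions per state, horizon $H$ and initial state $s_1$. Each pair $(s,a)$ has an unknown law $P_{s,a}$ over outcomes $(r,s')$ with $r\ge0$. We assume that the rewards along any $H$ consecutive possible transitions sum to at most one. The policies are the deterministic, step-dependent Markov policies.

A world is a table with one outcome $\omega_{h,s,a}\sim P_{s,a}$ for each step $h$ and pair $(s,a)$. A best-action query returns a best sequence of actions for the table of the current episode. Different steps of the table are independent, but we now allow dependence within a step. The table is \emph{$\rho$-correlated} if any two distinct entries $\omega',\omega''$ of the same step satisfy
\[
\mathrm{Cov}\big(f(\omega'),g(\omega'')\big)\le\rho\sqrt{\Var f(\omega')\,\Var g(\omega'')}\qquad\text{for all bounded measurable }f,g.
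\]
Independent tables are $0$-correlated, and every table is $1$-correlated. The parameter $\rho$ concerns the entries of the table. Even for $\rho=0$, the returns of two policies can be almost perfectly correlated.

\begin{theorem}\label{thm:mdp}
Algorithm~\ref{alg} can be tuned to give the following guarantees, where $L=\ln(4mSAT^2H^2)$.
\begin{enumerate}[(a)]
\item With a best-action oracle, a $\rho$-correlated table and arbitrary reward laws, setting $m:=S$,
\[
R_{T,k}\le\cO\Big(\min\Big\{L\sqrt{SAT},\ \frac{L^2SAT}{(1-\rho)k}\Big\}+L^2S^2A\Big).
\]
The algorithm uses $\cO(HS^2A)$ arithmetic operations per episode.
\item With a $\gamma$-comparison oracle, an independent table, and outcomes in a known set of size $m$ for each pair,
\[
R_{T,k}\le\cO\Big(\min\Big\{L\sqrt{SAT},\ \frac{L^2SAT}{\gamma k}\Big\}+L^2mSA\Big).
\]
\end{enumerate}
\end{theorem}

For $S=H=1$ and $\rho=0$, part (a) recovers the bandit rate $\min\{\sqrt{AT},AT/k\}$ of \citet{BCMS26} up to logarithmic factors.

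We describe the estimator and the two lemmas behind the theorem. The \emph{label} of an outcome is its next state in part (a), and the whole outcome in part (b). We apply \eqref{eq:discount} to labels, with $D=mSA$ and a common parameter $K:=4mL+L/\eta$, where $\eta\in(0,1]$. Let $d^\pi_h(s,a)$ be the probability that $\pi$ visits $(s,a)$ at step $h$. Let $\td^\pi_h(s,a)$ be the surrogate probability that it gets there without aborting, and let $\widehat r(s,a)$ be the empirical mean reward, or zero for an unvisited pair. We use
\begin{equation}\label{eq:mdpest}
\hV(\pi):=\sum_{h,s,a}\td^\pi_h(s,a)\,\widehat r(s,a),\qquad w(\pi)=\sum_{h,s,a}\td^\pi_h(s,a)\,\kappa_{s,a}.
\end{equation}
The leader is found by backward induction with transitions $\tP$ and rewards $\widehat r+(B+2)\kappa$.

Let $V^\star_h$ and $Q^\star_h$ be the optimal value functions, with $V^\star_{H+1}=0$. Let $\sigma^2_h(s,a)$ be the variance of $r+V^\star_{h+1}(s')$ under $P_{s,a}$. The variance that two policies do \emph{not} share is measured by
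\[
u(\pi,\pi'):=\sum_{h,s,a}\sigma^2_h(s,a)\,\big|d^\pi_h(s,a)-d^{\pi'}_h(s,a)\big| .
\]
The first lemma shows that queries can collect this variance. The second shows that the shared variance does not enter the estimation error.

\begin{lemma}\label{lem:unshared}
For a $\rho$-correlated table, every pair of policies satisfies $(1-\rho)\,u\le2v+4(\Delta+\Delta')$.
\end{lemma}

\begin{lemma}\label{lem:mdperr}
The events $\cG_j$ of Lemma~\ref{lem:discount} can be shrunk to events of probability at least $1-1/T$, still determined before ordinary round $j$, on which \eqref{eq:mdpest} satisfies, for every pair of policies,
\[
\mathrm{err}\le\eta u+\tfrac1{16}(\Delta+\Delta')+300\,W .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:mdp}]
A policy reads one entry per step, so the law of its trajectory is unaffected by dependence within steps. Hence Lemmas~\ref{lem:discount} and~\ref{lem:mdperr} hold for every $\rho$. Inequality \eqref{eq:gap} and Lemma~\ref{lem:reduction} do not use independence within a world.

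Let $\rho<1$, $\varepsilon\le1/32$ and $\eta:=(1-\rho)\varepsilon/2$. Lemma~\ref{lem:unshared} gives $\eta u\le\varepsilon v+(\Delta+\Delta')/16$. So the estimator is weakly $(\varepsilon,300,\cW)$-reliable with
\[
\cW=96\,L\,SA\,K=\cO\Big(L^2mSA+\frac{L^2SA}{(1-\rho)\varepsilon}\Big).
\]
In part (b) we have $\rho=0$ and take $\hv$ from \eqref{eq:est}, capping returns at one on impossible trajectories. Then \eqref{A2} holds by Lemma~\ref{lem:key}, and the estimator is reliable. After capping $k$ at $\lceil T/2\rceil$, Lemma~\ref{lem:reduction} with $\varepsilon=\gamma k/(32T)$ gives the second term of each minimum.

For the first term, run the best-action version with no queries. Its regret is the same as for an independent table, so we may take $\rho=0$. Apply Lemma~\ref{lem:reduction}(a) with $\varepsilon=L\sqrt{SA/T}$ and $\Gamma\le1$, or use the trivial bound $T$ if this $\varepsilon$ exceeds $1/32$.
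\end{proof}

\subsection{A Matching Lower Bound}\label{sec:lower}

The hard instances draw a uniformly random context and then offer $A$ arms with binary rewards. As in \citet{BCMS26}, each arm fails with a small probability close to $p$. With about $N$ context--arm pairs, gaps of order $\sqrt{Np/T}$ cannot be detected, and they cause regret of order $\sqrt{NpT}$. Let $\lambda$ stand for $\gamma$ or $1-\rho$. We arrange that a query earns only about $\lambda p$. In the correlated case we do so by making most failures common to all arms, in the spirit of the instances of \citet{RCC24}. Maximizing $\sqrt{NpT}-k\lambda p$ over $p$ leads to the following result.

\begin{theorem}\label{thm:lower}
Let $A\ge2$, and let either $S=H=1$, or $S\ge3$ and $H\ge2$. Suppose $T\ge SA$ and $k\le T/400$. For every algorithm $\mathfrak A$ there is an MDP with binary rewards such that
\[
R_{T,k}(\mathfrak A)\ge\Omega\Big(\min\Big\{\sqrt{SAT},\ \frac{SAT}{\lambda k}\Big\}\Big)
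\]
in each of the following cases:
\begin{enumerate}[(a)]
\item the oracle is a best-action oracle, the table is $\rho$-correlated, and $\lambda=1-\rho\in[0,1]$;
\item the oracle is a suitable $\gamma$-comparison oracle, the table is independent, and $\lambda=\gamma$.
\end{enumerate}
For $\rho=0$, the table in (a) is independent.
\end{theorem}

Theorem~\ref{thm:mdp} is therefore optimal up to logarithmic factors in this range whenever its additive term is dominated. In part (a) this holds if $T\ge S^3A$ and $(1-\rho)k\le T/S$. The independent instances with $S=H=1$ are probing problems with $D=2A$. So Theorem~\ref{thm:main} is optimal in $D$, $T$, $k$ and $\gamma$, up to logarithmic factors, for $T\ge D\ge4$ and $k\le T/400$.

\appendix

\section{Omitted Proofs of Section~\ref{sec:neg}}

Our lower bounds use the chain rule for the KL divergence, Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the Bernoulli bound $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$. The learner's random seed is treated as part of the history.

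\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Let $\delta:=1/(16\sqrt T)$. In both parts, policy $1$ has mean $1/2$, and policy $2$ has mean $1/2+\delta$ under $\nu_1$ and $1/2-\delta$ under $\nu_2$.

(a) Take the instances of Section~\ref{sec:neg}. Under both, the pair (answer, reward) of a query equals $(2,1)$, $(1,1)$ and $(1,0)$ with probabilities $\delta$, $1/2$ and $1/2-\delta$. So a query contributes no divergence, and its regret is $0$ under $\nu_1$ and $-\delta$ under $\nu_2$. An ordinary round contributes divergence at most $\mathrm{kl}(\frac12+\delta,\frac12-\delta)\le128\delta^2$.

(b) Let $Y$ be a uniform sign. Let $Z$ be a bit, hidden from the oracle, with mean $1/2+2\delta$ under $\nu_1$ and $1/2-2\delta$ under $\nu_2$. Policy $1$ earns $1/2$, and policy $2$ earns $1/4+2\delta Y+Z/2$. Under both instances the oracle returns policy $2$ exactly when $Y=1$, and a query has regret $-\delta/2$. Every round contributes divergence at most $\mathrm{kl}(\frac12+2\delta,\frac12-2\delta)\le128\delta^2$.

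In both parts the laws $\Prob_1,\Prob_2$ of the history have divergence at most $128\delta^2T=1/2$, hence total variation distance at most $1/2$. Let $n_a$ count the ordinary rounds in which policy $a$ is played, and let $F:=\{n_1\ge(T-k)/2\}$. Outside $F$ we have $n_2\ge(T-k)/2$. The two regrets therefore sum to at least
\[
\frac{\delta(T-k)}2\big(\Prob_1(F)+\Prob_2(F^c)\big)-\delta k\ \ge\ \frac{\delta(T-k)}4-\delta k\ \ge\ \frac{\delta T}8=\frac{\sqrt T}{128}.\qedhere
\]
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:pos}}

We use Bernstein's inequality in the following form. The average $\widehat\mu$ of $N$ i.i.d.\ variables in $[0,1]$ with mean $\mu$ and variance $\sigma^2$ satisfies
\begin{equation}\label{eq:bern}
|\widehat\mu-\mu|\le\sqrt{2\sigma^2L/N}+L/N
\end{equation}
with probability at least $1-2e^{-L}$. A variable is independent of everything seen before it is inspected in an ordinary round. So the observations of each type can be generated as successive terms of an i.i.d.\ sequence, and we may take a union bound in \eqref{eq:bern} over $N\le TH$.

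\subsection{The Discounted Estimator}

\begin{proof}[Proof of Lemma~\ref{lem:discount}]
Let $\cG_j$ be the event that \eqref{eq:bern} holds, at the start of ordinary round $j$, for every frequency $N_i(x)/N_i$ with $N_i\ge1$. It fails with probability at most $2DTHe^{-L}\le1/(2T)$.

\paragraph{The estimate is conservative.}
Fix a type and drop its index. If $N=0$, then $\tP=0$. Otherwise write $p=P(x)$ and $q=(N(x)-L)_+/N$. On $\cG_j$,
\[
q-p\le\sqrt{2pL/N},\qquad p-q\le\min\big\{p,\sqrt{2pL/N}+2L/N\big\}\le2\sqrt{2pL/N}.
\]
Hence $q=0$ whenever $p=0$. Summing over the support,
\[
\sum_x\frac{q^2}p=\sum_x\frac{(q-p)^2}p+2\sum_xq-1\le1+\frac{8mL}N\le\Big(1+\frac KN\Big)^2 .
\]
Since $\tP(x)=q/(1+K/N)$, the estimate is conservative. Directly from \eqref{eq:discount}, we also always have
\begin{equation}\label{eq:kappa}
\frac{K_i}{N_i+K_i}\le\kappa_i\le\frac{K_i+m_iL}{N_i+K_i}\le\frac{2K_i}{N_i+K_i}.
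\end{equation}

\paragraph{From the surrogate world to the true one.}
Fix a conservative $\tP$ and a policy $\pi$. Let $\Theta$ be the sum of $\kappa$ over the variables that $\pi$ inspects in the true world. We claim that
\begin{equation}\label{eq:wtrue}
w(\pi)\le24\,\E[\min\{1,\Theta\}].
\end{equation}
Let $\tau$ be the tree $\pi$, cut just before any inspection that would take the running sum of $\kappa$ above $1/2$. At a leaf of $\tau$, let $\Theta^-\le1/2$ be the sum of $\kappa$ along the path, and let $\zeta\ge1-\Theta^-$ be the product of the factors $1-\kappa$. The vectors $\tP_i/(1-\kappa_i)$ used by $\tau$ are probability vectors, so $\tE_\tau[1/\zeta]=1$. Therefore
\[
w(\tau)=\tE_\tau[1/\zeta-1]\le\tE_\tau[2\Theta^-].
\]
If $\pi$ aborts, then $\tau$ aborts or reaches a cut leaf. So $w(\pi)\le\tE_\tau[\psi]$, where $\psi:=2\Theta^-+\mathbb I\{\text{cut}\}$. In the true world $\psi\le4\min\{\Theta,1/2\}\le2$. By \eqref{eq:key} and $w(\tau)\le w(\pi)$,
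\[
w(\pi)\le\E[\psi]+\sqrt{4\,w(\pi)\,\E[\psi]}\le3\,\E[\psi]+w(\pi)/2,
\]
which proves \eqref{eq:wtrue}.

\paragraph{Summing over rounds.}
Suppose that a round inspects $n_i$ variables of type $i$, and let $x_i:=n_i/(N_i+K_i)$. By \eqref{eq:kappa},
\[
\min\{1,\Theta\}\le\sum_i2K_i\min\{1,x_i\}\le\sum_i4K_i\ln(1+x_i)=\sum_i4K_i\ln\frac{N_i+n_i+K_i}{N_i+K_i}.
\]
Over all rounds the logarithms of each type telescope to at most $\ln(1+TH)\le L$. Applying \eqref{eq:wtrue} conditionally on the past and on $\bar\pi_j$ completes the proof.
\end{proof}

\subsection{General Model Classes}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Let $P$ and $P'$ be product laws. For each variable, the geometric mean of its two laws is a sub-probability vector. In the surrogate world built from these vectors, a tree $\tau$ reaches the leaf $z$ with probability $\sqrt{P_\tau(z)P'_\tau(z)}$. So it aborts with probability exactly $\hel_\tau(P,P')$, and \eqref{eq:union} gives
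\begin{equation}\label{eq:helsub}
\hel_{\pi\vee\pi'}(P,P')\le\hel_\pi(P,P')+\hel_{\pi'}(P,P').
\end{equation}
For $x,y\ge0$ we have $|x-y|\le2\sqrt x\,|\sqrt x-\sqrt y|+(\sqrt x-\sqrt y)^2$. By Cauchy--Schwarz, every function $|f|\le1$ of the transcript of $\tau$ therefore satisfies
\begin{equation}\label{eq:helerr}
|\E_P[f]-\E_{P'}[f]|\le\sqrt{8\,\hel_\tau(P,P')\,\E_P[f^2]}+2\,\hel_\tau(P,P').
\end{equation}

Now let $P$ be the true law. At ordinary round $j$, let $\widehat P\in\cM$ maximize the likelihood of the earlier ordinary transcripts. Let $\mathcal C_j$ contain the models whose log-likelihood is within $\beta$ of the maximum. Define $\hV$ and $\hv$ as the values of $V$ and $v$ under $\widehat P$, and set
\[
w_j(\pi):=6\max_{P'\in\mathcal C_j}\hel_\pi(P',\widehat P).
\]
Let $\cG_j$ be the event that $P\in\mathcal C_j$ and that $\sum_{s<j}\hel_{\bar\pi_s}(P,P')\le2\beta$ for all $P'\in\mathcal C_j$.

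To bound its probability, fix $P'$ and let $\ell_s$ be the likelihood ratio of $P'$ to $P$ on the $s$-th transcript. Both $\prod_s\ell_s$ and $\prod_s\sqrt{\ell_s}\,\exp(\hel_{\bar\pi_s}(P,P'))$ are nonnegative supermartingales starting at one. By Ville's inequality, each ever exceeds $e^\beta$ with probability at most $e^{-\beta}$. So with probability at least $1-1/T$, neither does for any $P'$. The first bound then gives $P\in\mathcal C_j$. Every $P'\in\mathcal C_j$ has $\sum_{s<j}\ln\ell_s\ge-\beta$, so the second gives $\sum_{s<j}\hel_{\bar\pi_s}(P,P')\le3\beta/2$. Thus $\Prob(\cG_j)\ge1-1/T$.

On $\cG_j$, inequality \eqref{eq:helsub} gives $\hel_{\pi\vee\pi'}(P,\widehat P)\le W/6$. By \eqref{eq:helerr}, both $\mathrm{err}$ and $|\hv-v|$ are at most $\sqrt{4Wv/3}+W/3$. This is at most $v/2+W$, and also at most $\varepsilon v+2W/\varepsilon$ for $\varepsilon\le1$.

Finally, let $P^j$ maximize $\hel_{\bar\pi_j}(P,\cdot)$ over $\mathcal C_j$. On $\cG_j$, the triangle inequality for the Hellinger distance gives
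\[
w_j(\bar\pi_j)\le24\,\hel_{\bar\pi_j}(P,P^j)\le24(1+2\beta)\,\frac{\hel_{\bar\pi_j}(P,P^j)}{1+\sum_{s<j}\hel_{\bar\pi_s}(P,P^j)} .
\]
So the estimator is $(\varepsilon,2/\varepsilon,24(1+2\beta)d)$-reliable. We conclude as in the proof of Theorem~\ref{thm:main}, with $d\beta$ in place of $DL^2$.
\end{proof}

\subsection{Markov Decision Processes}

Let $g_h(s,a):=V^\star_h(s)-Q^\star_h(s,a)\ge0$, and let $\cF_h$ be generated by the first $h$ steps of the table. Along the trajectory of a policy $\pi$, write $g_h$ and $\sigma_h$ for the values at $(s_h,a_h)$. They are $\cF_{h-1}$-measurable. The variable
\[
\xi_h:=r_h+V^\star_{h+1}(s_{h+1})-Q^\star_h(s_h,a_h)
\]
has conditional mean zero and conditional variance $\sigma_h^2$. Telescoping gives
\begin{equation}\label{eq:tele}
\sum_h\xi_h=X_\pi-V^\star_1(s_1)+G,\qquad G:=\sum_hg_h,\qquad\E[G]=\Delta(\pi).
\end{equation}
For every $j\ge0$ we also have
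\begin{equation}\label{eq:togo}
\E\Big[\sum_{h>j}g_h\,\Big|\,\cF_j\Big]\le1,\qquad\E\Big[\sum_{h>j}\sigma_h^2\,\Big|\,\cF_j\Big]\le1 .
\end{equation}
The first expression is the suboptimality of $\pi$ from $s_{j+1}$ at step $j+1$. For the second, let $\Phi_h:=1-\sum_{h'<h}r_{h'}-V^\star_h(s_h)\in[0,1]$. Then $\Phi_{h+1}=\Phi_h+g_h-\xi_h$, so $\E[\Phi_{h+1}^2\mid\cF_{h-1}]\ge\Phi_h^2+\sigma_h^2$. Summing over $h>j$ proves the bound.

\begin{proof}[Proof of Lemma~\ref{lem:unshared}]
Run $\pi$ and $\pi'$ on the same table. Let $J_h$ indicate that they occupy different state--action pairs at step $h$. By Jensen's inequality, $u\le\E[\sum_hJ_h(\sigma_h^2+\sigma_h'^2)]$.

The variables $\xi_h-\xi'_h$ are martingale differences. When $J_h=1$, the two terms are functions of distinct entries of step $h$. The conditional variance is then at least $\sigma_h^2+\sigma_h'^2-2\rho\sigma_h\sigma'_h\ge(1-\rho)(\sigma_h^2+\sigma_h'^2)$. Using \eqref{eq:tele} and $G,G'\ge0$,
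\[
(1-\rho)\,u\le\E\big[(X_\pi-X_{\pi'}+G-G')^2\big]\le2v+2\,\E[G^2]+2\,\E[G'^2].
\]
By \eqref{eq:togo}, $\E[G^2]\le2\,\E[\sum_hg_h\sum_{h'\ge h}g_{h'}]\le2\Delta$, and likewise $\E[G'^2]\le2\Delta'$.
\end{proof}

The next lemma compares surrogate and true occupancies without losing a factor of $H$. For $c\ge0$, write $\|x\|_c^2:=\sum_{h,s,a}c_h(s,a)\,x_h(s,a)^2$.

\begin{lemma}\label{lem:occ}
If $\tP$ is conservative, then $\big\|\sqrt{\td^\pi}-\sqrt{d^\pi}\big\|_c^2\le16\,w(\pi)$ for every $\pi$ and for $c\in\{g,\sigma^2\}$.
\end{lemma}
\begin{proof}
Let $\Lambda_h:=\ell_1\cdots\ell_h$ be the likelihood ratio of the first $h$ labels, as in Lemma~\ref{lem:key}. Put $Y_h:=\sqrt{\Lambda_h}$ and $\Xi_h:=\max_{0\le j\le h}(Y_j-1)^2$, so that $\Xi_0=0$.

If $I$ indicates that $(s_h,a_h)=(s,a)$, then $\td^\pi_h(s,a)=\E[(Y_{h-1}I)^2]$ and $d^\pi_h(s,a)=\E[I^2]$. By the triangle inequality in $L^2$, the squared difference of their square roots is at most $\E[(Y_{h-1}-1)^2I]$. Using \eqref{eq:togo} in the last step,
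\[
\big\|\sqrt{\td^\pi}-\sqrt{d^\pi}\big\|_c^2\le\E\Big[\sum_hc_h\,\Xi_{h-1}\Big]=\E\Big[\sum_{j\ge1}(\Xi_j-\Xi_{j-1})\sum_{h>j}c_h\Big]\le\E[\Xi_H].
\]

We bound the downward and upward deviations of $Y$ separately. Since $Y$ is a supermartingale, $(1-Y)_+$ is a submartingale. Doob's $L^2$ inequality, the bound $|1-\sqrt x|\le|1-x|$ and \eqref{eq:chi} give
\[
\E\big[\max_h(1-Y_h)_+^2\big]\le4\,\E[(1-\Lambda_H)^2]\le8\,w(\pi).
\]
The martingale $\Psi_h:=\sum_{j\le h}(Y_j-\E[Y_j\mid\cF_{j-1}])$ satisfies $\Psi_h\ge Y_h-1$. Moreover,
\[
\Var(Y_j\mid\cF_{j-1})\le\Lambda_{j-1}\,\E[(\sqrt{\ell_j}-1)^2\mid\cF_{j-1}]\le2\Lambda_{j-1}\kappa_{s_j,a_j},
\]
by \eqref{eq:chi} for a single inspection. With \eqref{eq:mdpest}, this gives $\E[\Psi_H^2]\le2w(\pi)$. By Doob's inequality again, $\E[\max_h(Y_h-1)_+^2]\le8w(\pi)$. Hence $\E[\Xi_H]\le16w(\pi)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mdperr}]
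Intersect $\cG_j$ with the event that \eqref{eq:bern} holds for the current empirical mean of $r+V^\star_{h+1}(s')\in[0,1]$, for every $h$ and every visited pair. This removes probability at most $2SAH\cdot THe^{-L}\le1/(2T)$. Define
\[
e_h(s,a):=\widehat r(s,a)+\sum_{s'}\tP_{s,a}(s')\,V^\star_{h+1}(s')-Q^\star_h(s,a),
\]
where $\tP_{s,a}(s')$ is the total mass of the labels with next state $s'$. We claim that
\begin{equation}\label{eq:e}
|e_h(s,a)|\le2\sigma_h(s,a)\sqrt{\eta\,\kappa_{s,a}}+2\kappa_{s,a}.
\end{equation}
Let $N$ be the count of $(s,a)$. If $N<K$, then $\kappa\ge1/2$ by \eqref{eq:kappa}, while $|e|\le1$. If $N\ge K$, then $1/N\le2\kappa/K$. The vector $\tP_{s,a}$ is obtained from the empirical law by removing mass $\kappa$, so $|e|\le\sqrt{2\sigma^2L/N}+L/N+\kappa$. Now \eqref{eq:e} follows from $K\ge L/\eta$ and $K\ge4L$.

Below, sums run over $(h,s,a)$. The flow equations $\sum_a\td_{h+1}(s',a)=\sum_{s,a}\td_h(s,a)\tP_{s,a}(s')$ give
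\[
\hV(\pi)-V^\star_1(s_1)=\sum\td\,(e-g).
\]
Let $\widetilde\Delta:=\sum\td\,g$, and recall that $\Delta=\sum d\,g$. Then
\begin{equation}\label{eq:split}
\mathrm{err}\le\sum|\td-\td'|\,|e|+|\widetilde\Delta-\Delta|+|\widetilde\Delta'-\Delta'| .
\end{equation}

Lemma~\ref{lem:occ} with $c=g$ gives $|\sqrt{\widetilde\Delta}-\sqrt\Delta|\le4\sqrt w$. Hence
\[
|\widetilde\Delta-\Delta|\le8\sqrt{w\Delta}+16w\le\Delta/16+272w,
\]
and the same holds for $\pi'$. Lemma~\ref{lem:occ} with $c=\sigma^2$, together with $(\sqrt x-\sqrt y)^2\le|x-y|$, gives
\[
\big\|\sqrt{\td}-\sqrt{\td'}\big\|_{\sigma^2}\le4\sqrt w+\sqrt u+4\sqrt{w'}\le\sqrt u+4\sqrt{2W}.
\]
Write $|\td-\td'|=|\sqrt{\td}-\sqrt{\td'}|\,(\sqrt{\td}+\sqrt{\td'})$, and note that $\sum(\td+\td')\kappa=W$. By \eqref{eq:e} and Cauchy--Schwarz,
\[
\sum|\td-\td'|\,|e|\le2\sqrt{2\eta W}\,\big(\sqrt u+4\sqrt{2W}\big)+2W\le\eta u+20W .
\]
Substituting these bounds into \eqref{eq:split} proves the lemma.
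\end{proof}

\subsection{Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $S\ge3$, the initial state has one action, which leads with zero reward to one of $C:=S-2$ \emph{contexts}, chosen uniformly. A context has $A$ actions, called arms. An arm pays $0$ (it \emph{fails}) or $1$, and leads to an absorbing state with zero reward. If $S=H=1$, the only state is a single context and $C:=1$. In both cases $N:=C(A-1)$ satisfies $SA/6\le N\le T$. Set
\[
p:=\min\Big\{\frac15,\ \frac{NT}{(1536\,\lambda k)^2}\Big\},\qquad\delta:=\frac18\sqrt{\frac{Np}T}.
\]
Since $N\le T$ and $k\le T/400$, we have $p\ge N/(16T)$, which means $\delta\le p/2$.

For each context $c$ independently, let $\theta_c$ equal $0$ with probability $1/2$, and be uniform on $\{2,\dots,A\}$ otherwise. In context $c$, arm $1$ fails with probability $p$. An arm $a\ge2$ fails with probability $p-\delta$ if $a=\theta_c$, and with probability $p+\delta$ otherwise. Different contexts are independent.

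The best-action oracle names the first arm that does not fail in the realized context, or arm $1$ if all fail. It returns the policy that plays this arm in every context. The comparison oracle is correct with probability exactly $(1+\gamma)/2$ and breaks ties with a fair coin.

\paragraph{The joint law of the arms.}
In case (b), and in case (a) with $\lambda>1/6$, the arms are independent. In case (a) with $\lambda\le1/6$, let $\alpha:=\delta+3\lambda p\le p$. Each context is in one of three modes:
\begin{itemize}[leftmargin=*]
\item with probability $p-\alpha$, all arms fail;
\item with probability $\alpha$, only arm $1$ fails;
\item with probability $1-p$, arm $1$ does not fail and the other arms fail independently, with probability $(\alpha-\delta)/(1-p)$ for arm $\theta_c$ and $(\alpha+\delta)/(1-p)\le1/2$ for the rest.
\end{itemize}
This gives the required marginals. Let $I$ and $J$ be the failure indicators of two distinct arms of one context, in either order. Then $\Prob(I=1,J=0)\ge(\alpha-\delta)/2=3\lambda p/2$, and each failure probability is at most $3p/2\le0.3$. Hence
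\[
\frac{\mathrm{Cov}(I,J)}{\Var(I)}=\Prob(J=1\mid I=1)-\Prob(J=1\mid I=0)\in[-3/7,\,1-\lambda]\subseteq[-\rho,\rho].
\]
The squared correlation of $I$ and $J$ is the product of this ratio and its counterpart with $I$ and $J$ exchanged. Every function of a binary variable is affine, so the table is $\rho$-correlated.

\paragraph{The gain of a query.}
Assign a \emph{nominal policy} to every round. In an ordinary round it is the played policy. In a comparison it is one of the two submitted policies, chosen by a fair coin. In a best-action query it is the policy that always plays arm $1$.

The expected reward of a query exceeds that of its nominal policy by at most $\gamma(p+\delta)$ for comparisons. For best-action queries the excess is at most $p$ with independent arms, and it equals $\alpha$ with correlated arms. In every case it is at most $\delta+6\lambda p$.

\paragraph{The information about one context.}
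Fix $c$ and all the other coordinates of $\theta$. Let $\Prob_a$ be the law of the history, including the nominal policies, when $\theta_c=a$.

With independent arms, the feedback of a round can be simulated by drawing the context and sampling some of its arms. An ordinary round needs one sample and a comparison needs at most two. A best-action query samples arms in order until one does not fail, which takes at most two samples in expectation. With correlated arms, an ordinary round again needs one sample. The feedback of a query is then a function of the context and its mode, whose law does not depend on $\theta$, so it needs none.

In all cases the expected number of samples from context $c$ under $\Prob_0$ is at most $2T/C$. Only the samples of arm $a$ in context $c$ distinguish $\Prob_0$ from $\Prob_a$, and each contributes $\mathrm{kl}(p+\delta,p-\delta)\le16\delta^2/p$. By the chain rule and data processing,
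\[
\frac1{A-1}\sum_{a=2}^A\mathrm{KL}(\Prob_0\|\Prob_a)\le\frac{2T}N\cdot\frac{16\delta^2}p=\frac12 .
\]
By the inequalities of Pinsker and Jensen, the average total variation distance between $\Prob_0$ and $\Prob_a$ is at most $1/2$.

\paragraph{The regret.}
Let $F$ be the event that at least $T/2$ of the nominal policies prescribe arm $1$ in context $c$. If $\theta_c=0$, every other arm has gap $\delta$ in that context. If $\theta_c\ne0$, arm $1$ has gap $\delta$. Averaged over $\theta_c$, the total gap of the nominal policies in context $c$ is therefore at least
\[
\frac{\delta T}2\cdot\frac12\Big(\Prob_0(F^c)+\frac1{A-1}\sum_{a=2}^A\Prob_a(F)\Big)\ge\frac{\delta T}8 .
\]
The gap of a policy is the average of its gaps over the contexts. Subtracting the gain of the queries, the regret averaged over $\theta$ is at least
\[
\frac{\delta T}8-k\delta-6k\lambda p\ \ge\ \frac{\sqrt{NpT}}{128}-6k\lambda p\ \ge\ \frac{\sqrt{NpT}}{256}
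=\frac1{256}\min\Big\{\sqrt{\frac{NT}5},\ \frac{NT}{1536\,\lambda k}\Big\}.
\]
The first step uses $k\le T/16$, and the second uses $\lambda k\sqrt p\le\sqrt{NT}/1536$. Some value of $\theta$ attains at least this average, and $N\ge SA/6$.
\end{proof}

\end{document}
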